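# The Price of an Explanation: Clone-Robust Weighting, Voting Rules and Padded Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone-robust weighting functions keep near-duplicate posts from multiplying their visibility. Berriaud, Wangsutthitham and Wattenhofer constructed them in every pseudo-metric space and argued that they should also be explainable. Their model is the volumetric voting rule of Euclidean space, where symmetric, non-negative sharing coefficients account for the effect of deleting a post.

We determine what such explanations cost in every unbounded pseudo-metric space in which posts can be copied exactly. An explainable rule assigns an effective size to each set of posts, and some voting rule of twice the range assigns no larger a size to any set. As a consequence, the best locality constant that explainable rules can achieve at all scales equals, up to absolute factors, the padded decomposition modulus of the space. The rules attaining this bound satisfy all clone-robustness axioms, with symmetry restricted to pairs and perfect clones. In a $D$-dimensional normed space, every explainable rule with locality threshold $\alpha$ lets some campaign of spread $\rho$ count as nearly $(1+\rho/\alpha)^D$ unrelated posts, while the volumetric rule allows at most $(1+2\rho/\alpha)^D$. In infinite dimension, no explainable rule is clone-robust.

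Finally, we settle the open question on sharing through edge deletion: bystander contraction alone is incompatible with clone-robust graph weighting, for every locality radius.

## 1 Introduction

An author notices that her post receives a fifth of its expected visibility, and asks the platform why. A satisfying answer would read like an itemized bill. This much of the weight is hers alone, this much is shared with a similar post, and this much with another. Every entry could be checked by deleting the post in question. No entry would be negative, and two authors comparing their bills would find the same amount on the line that concerns them both.

The volumetric rule of Berriaud and Wattenhofer [2] can issue such a bill. It treats every point of Euclidean space as a voter who divides one vote among the nearby posts, and two posts share weight through their common voters. Berriaud, Wangsutthitham and Wattenhofer [3] identified these *sharing coefficients* and looked for a counterpart in arbitrary metric spaces. They ruled out natural versions for the graph weighting functions on which their construction rests.

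Those obstructions concern one method of construction. They leave open the possibility that some other rule, with no voters at all, is equally explainable and much more robust. We show that there is no such rule. The explanations themselves determine a population of voters, and the geometry of the space limits what these voters can achieve.

**Contribution & Outline.** We call a weighting function *explainable* if it satisfies three weak consequences of clone-robustness and admits symmetric, non-negative sharing coefficients for the deletion of posts (Section 3). We work in unbounded spaces in which every post has infinitely many perfect clones.

We first show that an explainable rule is the normalized Shapley value of a local submodular *size function*, on every feed containing a post unrelated to the others (Theorem 4.2). Every such size function is bounded from below by that of a voting rule of twice the range (Theorem 4.5).

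This leads to our main result: explainable protection against near-duplicates is equivalent, up to constant factors, to the existence of padded decompositions (Theorem 5.2). The necessity direction covers all explainable clone-robust functions. The construction keeps symmetry only for pairs and perfect clones. It has an attack bound that does not grow with the size of the feed (Corollary 5.4).

In $D$-dimensional normed spaces, the optimal locality constant is $\Theta(D/\alpha)$, and the volumetric rule is optimal against floods up to a factor two in their spread (Theorem 6.1). In infinite-dimensional Hilbert space, an explainable rule that depends only on distances simply counts distinct posts.

Lastly, we answer the first question left open in [3], by extending its impossibility result for edge sharing to every radius and removing all conditions on the endpoints (Theorem 7.1).

## 2 Related Work

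**Clone-Robust Weighting.** Weighting alternatives to withstand approximate clones was proposed by Procaccia, Schiffer and Zhang [15] and axiomatized for Euclidean spaces in [2]. Our starting point is [3], from which we take the Lipschitz axioms, the sharing coefficients and the edge-sharing problem. Its construction has constants that do not depend on the space. Our lower bounds therefore measure the cost of explainability itself.

**Cooperative Games.** Myerson [13] characterized the Shapley value by *balanced contributions*, which is symmetric sharing before normalization. Sprumont [16] studied allocations that are monotone in the population. Monderer, Samet and Shapley [12] related the convexity of a game to the monotonicity of its weighted Shapley values, and our use of many perfect clones resembles their use of weights. Burnat and Davidson [5] modify Shapley-type values to resist duplication in data attribution. Here the game is not given in advance, but is forced by the axioms.

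**Random Partitions.** Padded and separating decompositions are standard tools in algorithms and metric geometry [1, 6, 7, 8, 14]. We borrow two known techniques: correlated sampling [4, 10], and the passage from padded partitions to Lipschitz partitions of unity, as in Lee and Naor [11]. The work nearest in outlook is that of Hutchcroft, Rospuskova and Tamuz [9], who use Shapley influence distributions to connect local coordination games with the geometry of a network. Our new step is to extract voters of bounded range from an arbitrary local submodular function.

## 3 Explainable Weighting Functions

Let $(M,d)$ be a pseudo-metric space of posts, with closed balls $B(x,r)$, and let $\alpha>0$. Distinct posts at distance zero are *perfect clones*. Posts, or sets of posts, at distance at least $\alpha$ are *unrelated*.

In Sections 3–6 we assume that **$M$ is unbounded and every post has infinitely many perfect clones**. Any space can be enlarged to meet this assumption, and normed spaces are always taken together with such copies.

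A *weighting function* $f$ assigns a probability distribution $f(S)$ on $S$ to every non-empty finite $S\subseteq M$. We write $f(S)(A)$ for the total weight of $A\subseteq S$, and $S+x$ and $S-x$ for adding and removing a post.

**Definition 3.1 (Clone-Robustness [3]).** A weighting function is *$\alpha$-clone-robust* if there are constants $L_n,L_n',L_n''>0$ such that the following hold whenever $|S|=n$ and $x,y\in S$.

- **Positivity:** $f(S)(x)>0$.
- **Symmetry:** $f(S)$ is invariant under the self-isometries of $S$.
- **Lipschitz Clone Fairness:** $|f(S)(x)-f(S)(y)|\le L_n\,d(x,y)$.
- **Lipschitz Continuity:** $|f(S)(x)-f(\pi(S))(\pi(x))|\le L_n'\max_{u\in S}d(u,\pi(u))$ for every injection $\pi:S\to M$.
- **$\alpha$-Lipschitz Locality:** if $x$ and $y$ are unrelated, then $|f(S\cup Z)(y)-f(S)(y)|\le L_n''\max_{z\in Z}d(x,z)$ for every non-empty finite $Z\subseteq M\setminus S$.

We next turn properties proved for the volumetric rule in [3, Section 5] into a definition.

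**Definition 3.2 (Explainability).** A weighting function is *$\alpha$-explainable* if it has the three basic properties

- **(B1)** all weights are positive;
- **(B2)** $f(S)$ is uniform when $|S|=2$;
- **(B3)** adding a perfect clone of $x\in S$ does not change the weight of any post unrelated to $x$;

and if, for every $S$ with $|S|\ge2$, there are *sharing coefficients* $(\chi^S_{y\to x})_{x,y\in S}$ with

- **(E1) Removal:** $(1-\chi^S_{x\to x})\,f(S-x)(y)=f(S)(y)+\chi^S_{y\to x}$ for all $y\ne x$;
- **(E2) Non-negativity:** $\chi^S_{y\to x}\ge0$ for all $x,y$;
- **(E3) Reciprocity:** $\chi^S_{y\to x}=\chi^S_{x\to y}$ for all $x,y$.

Every $\alpha$-clone-robust function satisfies (B1)–(B3). Summing (E1) over $y$ gives $f(S)(x)=\sum_{y\in S}\chi^S_{y\to x}$. This is the bill of the introduction, in which $\chi^S_{x\to x}$ is the private weight of $x$. We assume neither continuity nor that distant posts share nothing.

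## 4 From Explanations to Voting Rules

We first show that an explainable rule implicitly counts how many independent posts a set is worth. For a function $\theta$ on finite sets, write $\theta(y\mid W)=\theta(W+y)-\theta(W)$.

**Definition 4.1 (Size Function).** A real function $\theta$ on the finite subsets of $M$ is an *$\alpha$-local size function* if $\theta(\emptyset)=0$ and, for all posts $x,y$ and finite sets $W$,

- **(S1)** $\theta(\{x,y\})=1$ if $d(x,y)=0$, including the case $x=y$;
- **(S2)** $0\le\theta(y\mid W+x)\le\theta(y\mid W)$;
- **(S3)** $\theta(y\mid W+x)=\theta(y\mid W)$ if $x$ and $y$ are unrelated.

By (S1) and (S2), adding a perfect clone of a present post leaves $\theta$ unchanged. The *Shapley value* of $\theta$ and its normalization are

$$
m_\theta(S,y)=\mathbb E\,[\theta(y\mid P)],\qquad f_\theta(S)(y)=\frac{m_\theta(S,y)}{\theta(S)},
$$

where $P$ is the set of posts preceding $y$ in a uniformly random ordering of $S$. If $A$ and $S$ are unrelated, repeated use of (S3) gives

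$$
\theta(A\cup S)=\theta(A)+\theta(S),\qquad m_\theta(A\cup S,y)=m_\theta(A,y)\quad(y\in A).\tag{1}
$$

**Theorem 4.2.**

*(a) For every $\alpha$-local size function $\theta$, the rule $f_\theta$ is $\alpha$-explainable, with sharing coefficients that vanish between unrelated posts.*

*(b) For every $\alpha$-explainable $f$, there is a unique $\alpha$-local size function $\theta$ such that $f(S)=f_\theta(S)$ whenever some post of $S$ is unrelated to all the others. If the sharing coefficients of $f$ vanish between unrelated posts, then $f=f_\theta$.*

The proof is in Appendix A, as are all proofs omitted below. We call $\theta$ the size function of $f$. If a campaign $A$ joins a set $S$ of $n\ge1$ posts that are unrelated to it and to each other, then (1) gives

$$
f(A\cup S)(A)=\frac{\theta(A)}{\theta(A)+n}.\tag{2}
$$

A defender thus wants $\theta(A)$ to be small for every tight set $A$. Voters provide a natural family of size functions.

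**Definition 4.3 (Voting Rule).** An *electorate* on a finite set $X$ assigns masses $\lambda_V\ge0$ to the non-empty sets $V\subseteq X$, so that $\sum_{V\ni x}\lambda_V=1$ for every $x\in X$. Sets of positive mass are called *voters* and must not separate perfect clones. The electorate has *range* $\Delta$ if all voters have diameter less than $\Delta$. We set

$$
\theta^\lambda(A)=\sum_{V\cap A\ne\emptyset}\lambda_V .
$$

A *voting function of range $\Delta$* is a function $\theta$ on the finite subsets of $M$ whose restriction to each finite $X$ equals $\theta^\lambda$ for some electorate of range $\Delta$. We then call $f_\theta$ a *voting rule*.

A voting function of range $\Delta$ is a $\Delta$-local size function, because $\theta(y\mid W)$ is the mass of the voters that contain $y$ and avoid $W$. Its Shapley value is

$$
m_\theta(S,y)=\sum_{V\ni y}\frac{\lambda_V}{|V\cap S|}.\tag{3}
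$$

The volumetric rule $g_r$ of [2] is the voting rule of range $2r$ whose voters are the traces of open balls of radius $r$, with masses given by volume. Its size function is

$$
\theta(A)=\operatorname{Vol}\Big(\bigcup_{x\in A}B(x,r)\Big)\Big/\operatorname{Vol}\big(B(0,r)\big).
$$

The same definition applies in every finite-dimensional normed space. In general, voters can be obtained from partitions of unity.

**Lemma 4.4.** *Suppose that every finite $X\subseteq M$ carries finitely many functions $a_i:X\to\mathbb R_{\ge0}$ that sum to one at each post, agree on perfect clones, and have supports of diameter less than $\Delta$. Then*

$$
\theta_X(A)=\sum_i\max_{x\in A}a_i(x)
$$

*equals $\theta^\lambda(A)$ for an electorate on $X$ in which each voter lies in the support of some $a_i$. Moreover, there is a voting function $\theta^*$ of range $\Delta$ with $\theta^*(A)\le\sup_{X\supseteq A}\theta_X(A)$ for all finite $A$.*

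*Proof.* Let $\lambda_V$ be the sum over $i$ of the length of $\{s>0:\{x:a_i(x)>s\}=V\}$. This gives the first claim.

For the second, note that $0\le\theta_X(A)\le|A|$, where we set $\theta_X(A)=0$ if $A\not\subseteq X$. By Tychonoff's theorem, the net $(\theta_X)_X$, directed by inclusion, has a subnet converging pointwise to some $\theta^*$. Intersecting voters with a fixed finite set $Y$ yields an electorate on $Y$, and the electorates of range $\Delta$ on $Y$ form a compact set. Hence $\theta^*$ is a voting function of range $\Delta$. ∎

Not every size function is a voting function. On three nearby posts, for instance, $\theta(A)=\min(|A|,2)$ satisfies Definition 4.1 but comes from no electorate. The next theorem shows that this additional freedom does not help the defender, beyond a factor two in the range.

**Theorem 4.5 (Voting Rules Are Universal).** *Let $\theta$ be an $\alpha$-local size function. Every finite $X\subseteq M$ has an electorate with $\theta^\lambda(A)\le\theta(A)$ for all $A\subseteq X$, in which each voter lies in an open ball of radius $\alpha$ centered in $X$. Moreover, some voting function $\theta^*$ of range $2\alpha$ satisfies $\theta^*\le\theta$ on all finite subsets of $M$.*

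*Proof.* Enumerate $X=\{z_1,\dots,z_n\}$ and let $X_i=\{z_1,\dots,z_i\}$. For $A\subseteq X$, we measure how much of the novelty of $z_i$ is already contained in $A$:

$$
h_i(A)=\theta(z_i\mid X_{i-1})-\theta(z_i\mid X_{i-1}\cup A).
$$

By (S2), $h_i$ is non-negative and non-decreasing in $A$. Both terms telescope, so

$$
\sum_{i=1}^n h_i(A)=\theta(X)-\big(\theta(X)-\theta(A)\big)=\theta(A).
$$

The functions $a_i(x)=h_i(\{x\})$ therefore sum to one. They agree on perfect clones, and (S3) gives $a_i(x)=0$ whenever $d(x,z_i)\ge\alpha$. Finally,

$$
\sum_i\max_{x\in A}a_i(x)\le\sum_i h_i(A)=\theta(A).
$$

Both claims now follow from Lemma 4.4. ∎

## 5 Explainability and Padded Decompositions

If a flood around $x$ has small size, then a large share of the voters who see the flood also see $x$. Sampling voters should then cut the space into pieces that often keep the surroundings of $x$ intact.

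**Definition 5.1 (Padded Decomposition).** The space $M$ is *$(\Delta,\delta)$-padded* if every finite $X\subseteq M$ has a random partition into clusters of diameter less than $\Delta$ such that, for each $x\in X$, the set $B(x,\delta)\cap X$ lies in one cluster with probability at least $1/2$.

**Theorem 5.2.**

*(a) Suppose that an $\alpha$-explainable weighting function satisfies $\alpha$-Lipschitz Locality at cardinality two with constant $L$. Then $M$ is $(2\alpha+2\delta,\delta)$-padded for $\delta=1/(12L)$.*

*(b) Suppose that $M$ is $(\alpha,\delta)$-padded for some $\delta>0$. Then some voting rule of range $\alpha$, which is in particular $\alpha$-explainable, satisfies the three Lipschitz axioms of Definition 3.1 with*

$$
L_n=\frac8\delta,\qquad L_n'=\frac{32n}{\delta},\qquad L_n''=\frac{16}\delta .
$$

Part (a) only uses floods added to feeds of two posts. Letting the constants grow with $n$ therefore offers no escape. The rule in part (b) treats pairs and perfect clones symmetrically, but need not respect every self-isometry of a larger feed.

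To express the equivalence across scales, we introduce four parameters.

- $\beta(M)$ is the infimum of all $\beta$ such that, for every $\alpha>0$, some $\alpha$-explainable rule satisfies $\alpha$-Lipschitz Locality with $L_n''=\beta/\alpha$ for all $n$.
- $\beta_1(M)$ is defined in the same way, with locality required only for $|Z|=1$, as in [2].
- $\mathrm{PAD}(M)$ is the infimum of all $p$ such that $M$ is $(\Delta,\Delta/p)$-padded for every $\Delta>0$.
- $\mathrm{SEP}(M)$ is the infimum of all $\sigma$ such that, for every $\Delta>0$, every finite subset has a random partition into clusters of diameter less than $\Delta$ that separates each pair $x,y$ with probability at most $\sigma d(x,y)/\Delta$.

**Corollary 5.3.** *With infinite values allowed,*

$$
\tfrac1{16}\,\beta(M)\le\mathrm{PAD}(M)\le36\,\beta(M),\qquad
\tfrac12\,\beta_1(M)\le\mathrm{SEP}(M)\le24\,\beta_1(M).
$$

The step from single clones in [2] to arbitrary floods in [3] thus corresponds to the step from separating to padded decompositions. In $D$-dimensional Euclidean space, $\mathrm{SEP}$ is of order $\sqrt D$ [6], whereas $\beta$ is of order $D$ (Theorem 6.1).

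**Implications for Online News Feeds.** The attack bound of [3] has an error term of order $|S|^2\rho/\alpha$ for a campaign of spread $\rho$. For the voting rules above, the error instead shrinks as the feed becomes more diverse.

**Corollary 5.4.** *Let $f$ be the rule of Theorem 5.2(b), with size function $\theta$. Let $t\in S$, and let $A\subseteq B(t,\rho)\setminus S$ be finite, where $\rho\le\delta/4$. Then*

$$
f(S\cup A)(A+t)\;\le\sum_{y\in S:\ d(t,y)<\alpha}f(S)(y)\;+\;\frac{16\,\rho}{\delta\,\theta(S)} .
$$

Theorem 5.2(b) and Corollary 5.4 do not use the standing assumption on $M$. They apply with $\delta=\Omega(\alpha/\log N)$ in $N$-point metric spaces [1], with $\delta=\Omega(\alpha/\kappa)$ in spaces of doubling dimension $\kappa\ge1$ [8], and with $\delta=\Omega(\alpha/\log h)$ in shortest-path metrics of $K_h$-minor-free graphs [7].

## 6 The Cost of Dimension

Posts are commonly compared through high-dimensional embeddings. There, the volumetric rule protects only against very tight campaigns. We show that this weakness belongs to every explainable rule.

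**Theorem 6.1.** *Let $f$ be $\alpha$-explainable on $M$, with size function $\theta$, and let $\rho>0$.*

*(a) If $M$ is a $D$-dimensional normed space, then*

$$
\sup\{\theta(A):\ x\in M,\ A\subseteq B(x,\rho)\text{ finite}\}\;\ge\;(1+\rho/\alpha)^D .
$$

*For the volumetric rule $g_{\alpha/2}$, this supremum is at most $(1+2\rho/\alpha)^D$. Any locality constant $L_2''$ of $f$ is at least $D/(6\alpha)$, while $g_{\alpha/2}$ achieves $L_n''=8D/\alpha$ for all $n$.*

*(b) If $M$ is $D$-dimensional Euclidean space, $\ell\ge2$ and $k=\lfloor D/\lceil\log_2\ell\rceil\rfloor\ge1$, then some set $A$ of $\ell$ posts in a ball of radius $\rho$ satisfies*

$$
\theta(A)\ge\ell\Big(1-\frac{4\alpha^2}{k\rho^2}\Big).
$$

*(c) If $M$ is an infinite-dimensional Hilbert space and $f(S)$ depends only on the distances within $S$, then $\theta(A)$ is the number of distinct points of $A$, with perfect clones counted once.*

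Applying (a) to subspaces shows that **no infinite-dimensional normed space admits an explainable clone-robust weighting function**. In Euclidean space, $g_{\alpha/2}$ satisfies the full Symmetry axiom [2], so the order $D/\alpha$ is also optimal under that axiom.

Part (b) shows that the attack does not need exponentially many posts. Once $D$ is much larger than $(1+\alpha^2/\rho^2)\log\ell$, Equation (2) gives some campaign of $\ell$ near-duplicates almost the share $\ell/(\ell+n)$. This is its share under uniform weighting.

## 7 Impossibility of Edge Sharing at Every Radius

Graphs offer a second kind of explanation, based on deleting an edge. Two distinct vertices are *twins* if they have the same closed neighborhood. Following [3], a *$k$-clone-robust graph weighting function* $w$ assigns a probability distribution to the vertices of every finite graph and commutes with isomorphisms. In addition, deleting a twin of $x$ does not change the weights at graph distance greater than $k$ from $x$.

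Such a function satisfies *bystander contraction* if, for every graph $G$ and edge $e$, there is an $\eta\in(0,1]$ with

$$
w(G-e)(z)\le\eta\,w(G)(z)\qquad\text{for all }z\notin e,
$$

and with equality whenever $d_G(e,z)>k$. Here $d_G(e,z)$ is the distance from $z$ to the nearer endpoint of $e$.

It is proved in [3] that, for $k=1$, this cannot be combined with a common expansion factor for the two endpoints. That paper gives numerical evidence for the same conclusion under a weaker endpoint condition, and leaves both its proof and the case $k\ge2$ open. The following result covers both.

**Theorem 7.1.** *For every $k>0$, no $k$-clone-robust graph weighting function satisfies bystander contraction.*

The proof again attaches a size to each instance. Bystander contraction forces this size to lie between the independence number and the clique cover number. On paths, it must then depend on the parity of the length, which no local rule can detect.

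## 8 Discussion

**Summary of results.** Symmetric, non-negative sharing forces a submodular size function, and every such function dominates one defined by local voters. Designing robust explainable weights is therefore equivalent, up to constants, to designing padded decompositions. Without explanations, the construction of [3] achieves $L_2''=O(1/\alpha)$ in every space. With them, the worst case over scales is of order $\mathrm{PAD}(M)/\alpha$.

**Practical Consequences.** A platform that promises itemized explanations should choose its similarity measure accordingly. Low-dimensional and minor-free metrics permit strong guarantees. In high-dimensional normed spaces, no explainable rule does substantially better against floods than the volumetric one. Our lower bounds are worst-case statements over $M$, so restricting the admissible posts to a subset with good decompositions can avoid them.

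**Future Work.** Our metric lower bounds use reciprocity (E3) and the exact locality (B3), and say nothing about rules that satisfy these only approximately. We do not know whether the range $2\alpha$ in Theorem 4.5 can be reduced to $\alpha$. We also do not characterize the spaces in which the construction of Theorem 5.2(b) can be made to satisfy the full Symmetry axiom.

## Appendix A: Proof of the Main Theorems

We begin with the Shapley representation, then turn to decompositions and normed spaces, and finish with edge sharing.

### A.1 Proof of Theorem 4.2

We use Myerson's theorem [13] in the following form. For any set function $\theta$ with $\theta(\emptyset)=0$, the Shapley values are the unique numbers $m(S,x)$ such that, for every $S$,

- $\sum_{x\in S}m(S,x)=\theta(S)$, and
- $m(S-x,y)-m(S,y)$ is symmetric in the distinct posts $x,y\in S$.

Deleting $x$ from a uniformly random ordering of $S$ gives a uniformly random ordering of $S-x$. Hence, with $P$ the set of predecessors of $y$ in $S$,

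$$
m_\theta(S-x,y)-m_\theta(S,y)=\mathbb E\big[\theta(y\mid P-x)-\theta(y\mid P)\big].\tag{4}
$$

**Part (a).** A post comes first with probability $1/|S|$, so $m_\theta(S,y)\ge1/|S|$ and (B1) holds. Singletons have equal size, which gives (B2). Adding a perfect clone of $x$ preserves $\theta(S)$. By (4) and (S3), it also preserves the Shapley values of posts unrelated to $x$. This gives (B3). Now set

$$
\chi^S_{x\to x}=1-\frac{\theta(S-x)}{\theta(S)},\qquad
\chi^S_{y\to x}=\frac{m_\theta(S-x,y)-m_\theta(S,y)}{\theta(S)}\quad(y\ne x).
$$

Both sides of (E1) equal $m_\theta(S-x,y)/\theta(S)$. Myerson's theorem gives (E3). By (4), (S2) and (S3), the coefficients are non-negative and vanish between unrelated posts.

**Part (b).** Fix a post $u$ and a perfect clone $u'$, and let $U=\{u,u'\}$. Until the last step, all other posts are taken from the set $M_u$ of posts unrelated to $u$. For finite $S\subseteq M_u$, write $T=S\cup U$.

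- **The pair $U$ shares nothing with $S$.** Let $x\in S$. By (B3), $f(T-u)(x)=f(T)(x)$. Applying (E1) to the removal of $u$ gives
$$\chi^T_{x\to u}=-\chi^T_{u\to u}\,f(T)(x).$$
By (E2), both sides vanish, and (E3) gives $\chi^T_{u\to x}=0$. The same holds for $u'$. Applying (E1) to the removal of $x$ now yields
$$(1-\chi^T_{x\to x})\,f(T-x)(U)=f(T)(U)>0.\tag{5}$$

- **Shapley form.** Define $m(S,y)=f(T)(y)/f(T)(U)$ and $\theta_u(S)=\sum_{y\in S}m(S,y)$. Dividing (E1) by (5) gives
$$m(S-x,y)-m(S,y)=\frac{\chi^T_{y\to x}}{f(T)(U)}\ge0.\tag{6}$$
This expression is symmetric in $x$ and $y$, so $m=m_{\theta_u}$ by Myerson's theorem. By (B3), removing $u'$ does not change the weights on $S$. Therefore
$$f(S+u)(u)=\frac1{1+\theta_u(S)},\qquad f(S+u)(y)=\frac{m(S,y)}{1+\theta_u(S)}\quad(y\in S).\tag{7}$$
By (B2), singletons have size one. By (B3), adding a perfect clone of a post of $S$ preserves $\theta_u(S)$. In particular, (S1) holds.

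- **Property (S2).** Let $y\notin W$. Let $W^t$ consist of $W$ together with $t-1$ fresh perfect clones of each of its posts. In a random ordering of $W^t+y$, every post of $W$ has a copy before $y$ with probability at least $1-|W|/(t+1)$. The marginal contribution of $y$ depends only on which posts of $W$ have such a copy, so it takes finitely many values, independent of $t$. Hence
$$\theta_u(y\mid W)=\lim_{t\to\infty}m(W^t+y,y)\ge0.$$
For $x\notin W+y$, choose $(W+x)^t\supseteq W^t$. By (6), $m((W+x)^t+y,y)\le m(W^t+y,y)$. Passing to the limit gives (S2). The remaining cases, where $y\in W$ or $x\in W+y$, are immediate.

- **Property (S3).** Let $x$ and $y$ be unrelated. We may assume $x,y\notin W$. Let $S=W+x+y$, and let $x'\notin S$ be a perfect clone of $x$. By (B3), $m(S,y)=m(S+x',y)$. Apply (4) to the removal of $x'$ from $S+x'$. All terms in the expectation are non-negative by (S2), so all of them vanish. The event $P=W+x'$ has positive probability, and therefore
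$$\theta_u(y\mid W)=\theta_u(y\mid W+x')=\theta_u(y\mid W+x).$$

- **Independence of $u$.** Let $u$ and $v$ be unrelated to $S$ and to each other. Applying (7) to $S+v\subseteq M_u$ and using (1) gives
$$f(S+u+v)(u)=f(S+u+v)(v)=\frac1{2+\theta_u(S)}.$$
Exchanging $u$ and $v$ shows that $\theta_u(S)=\theta_v(S)$. If $u$ and $v$ are related, we compare both with a third post far from everything, which exists because $M$ is unbounded.

The common value $\theta(S)$ is thus an $\alpha$-local size function on $M$. Equations (1) and (7) show that $f(S+u)=f_\theta(S+u)$, and the weight of $u$ determines $\theta(S)$ uniquely. If the sharing coefficients vanish between unrelated posts, then removing $u$ rescales all weights on $S$ by one factor, so $f(S)=f_\theta(S)$. ∎

### A.2 Proofs of Theorem 5.2 and Its Corollaries

We first reduce the robustness of a voting rule to a single quantity.

**Lemma A.1.** *Let $f=f_\theta$ be a voting rule of range $\alpha$, and set $\varepsilon(x,Z)=\theta(Z+x)-1$. For $x,y\in S$, an injection $\pi:S\to M$ and a finite set $Z\subseteq M\setminus S$,*

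1. $|f(S)(x)-f(S)(y)|\le\varepsilon(x,\{y\})$;
2. $|f(S)(x)-f(\pi(S))(\pi(x))|\le4\sum_{u\in S}\varepsilon(u,\{\pi(u)\})$;
3. $\sum_{v\in S:\ d(x,v)\ge\alpha}|f(S\cup Z)(v)-f(S)(v)|\le2\,\varepsilon(x,Z)/\theta(S)$.

*Proof.* Fix an electorate on a finite set containing all posts involved. Then $\varepsilon(x,Z)$ is the mass of the voters that meet $Z$ and omit $x$. We repeatedly use

$$
\Big|\frac ab-\frac{a'}{b'}\Big|\le\frac{|a-a'|+|b-b'|}{b}\qquad\text{for }b,b'>0\text{ and }0\le a'\le b'.\tag{8}
$$

For the first claim, voters containing both $x$ and $y$ contribute equally to both values in (3). The voters containing only $x$, and those containing only $y$, each have mass $\varepsilon(x,\{y\})$. The claim follows because $\theta(S)\ge1$.

For the second, the voters that separate some $u\in S$ from $\pi(u)$ have mass at most $2\sum_u\varepsilon(u,\{\pi(u)\})$. Only these voters can change the Shapley value or the size, each by at most its mass. Now apply (8).

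For the third, let $F$ be the set of posts of $S$ unrelated to $x$. Adding $Z$ does not increase their weights, so the sum equals $f(S)(F)-f(S\cup Z)(F)$. A voter changes its contribution to $F$ only if it meets both $F$ and $Z$. It then omits $x$, since its diameter is less than $\alpha$. The total Shapley value of $F$ therefore drops by at most $\varepsilon(x,Z)$. The size grows by at most the same amount, and (8) concludes. ∎

**Proof of Theorem 5.2(a).** Let $\theta$ be the size function of the given rule, and let $A\subseteq B(x,\rho)$ be finite. Choose $u$ unrelated to $A+x$, and apply locality to $S=\{x,u\}$ and $Z=A-x$. By (2),

$$
\frac12-\frac1{1+\theta(A+x)}\le L\rho,\tag{9}
$$

which is trivial if $Z$ is empty. In particular, $\theta(A)\le2$ whenever $\rho\le1/(6L)=2\delta$.

Fix a finite set $X$ and take the electorate of Theorem 4.5. Sample voters $V_1,V_2,\dots$ independently, with probabilities proportional to their masses. Assign each $y\in X$ to the first index $j$ with $d(y,V_j)\le\delta$. Almost surely, this defines a partition into clusters of diameter less than $2\alpha+2\delta$.

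For $x\in X$, let $A=B(x,2\delta)\cap X$, and consider the first sampled voter that meets $A$. It contains $x$ with probability

$$
\frac1{\theta^\lambda(A)}\ge\frac1{\theta(A)}\ge\frac12 .
$$

In that case, it lies within distance $\delta$ of every post of $B(x,\delta)\cap X$. No earlier voter lies within distance $\delta$ of any of these posts, as it would meet $A$. They all belong to the same cluster. ∎

**Proof of Theorem 5.2(b).** Fix a finite set $X$ and its padded random partition. Let

$$
\varphi(t)=\min\{1,\max\{0,2t/\delta-1\}\},
$$

with the conventions $d(x,\emptyset)=\infty$ and $\varphi(\infty)=1$. For each partition $\mathcal P$ and cluster $C\in\mathcal P$, write $i=(\mathcal P,C)$ and define

$$
b_i(x)=\Pr[\mathcal P]\;\varphi\big(d(x,X\setminus C)\big),\qquad s(x)=\sum_i b_i(x),\qquad a_i(x)=\frac{b_i(x)}{s(x)} .
$$

Padding gives $1/2\le s(x)\le1$. The functions $a_i$ sum to one, agree on perfect clones, and are supported in clusters.

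Let $x\in Y\subseteq B(x,\rho)\cap X$ with $\rho\le\delta/4$, so that $Y$ has diameter at most $\delta/2$. If $b_{(\mathcal P,C)}(y)>0$ for some $y\in Y$, then $d(y,X\setminus C)>\delta/2$ and hence $Y\subseteq C$. For each partition, at most one cluster therefore contributes on $Y$. Since $\varphi$ is $(2/\delta)$-Lipschitz,

$$
\sum_i\max_{y\in Y}|b_i(y)-b_i(x)|\le\frac{2\rho}\delta,\qquad\text{and thus}\qquad\max_{y\in Y}|s(y)-s(x)|\le\frac{2\rho}\delta .
$$

Using the identity

$$
a_i(y)-a_i(x)=\frac{b_i(y)-b_i(x)}{s(y)}+a_i(x)\,\frac{s(x)-s(y)}{s(y)},
$$

we obtain $\sum_i\max_{y\in Y}a_i(y)\le1+8\rho/\delta$. Lemma 4.4 now provides a voting function of range $\alpha$ with

$$
\varepsilon(x,Z)\le\frac{8\rho}{\delta}\qquad\text{for all finite }Z\subseteq B(x,\rho)\text{ and }\rho\le\delta/4.\tag{10}
$$

For singletons $Z$, the same bound holds for all $\rho$, because $\varepsilon(x,Z)\le1$. Lemma A.1 gives the three constants. For locality with $\rho>\delta/4$, the claimed bound exceeds one and holds trivially. ∎

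**Proof of Corollary 5.4.** The weight of $A+t$ is at most one minus the weight of the posts of $S$ unrelated to $t$. Apply Lemma A.1(3) and (10). ∎

**Proof of Corollary 5.3.**

- **Padding.** Theorem 5.2(b) gives $\beta(M)\le16\,\mathrm{PAD}(M)$. Conversely, let $\beta$ be admissible in the definition of $\beta(M)$. Choose posts $x,z$ at positive distance and take $\alpha=d(x,z)$. Then $\theta(\{x,z\})=2$, so (9) gives $\beta\ge1/6$. For every $\alpha$, Theorem 5.2(a) therefore applies with $\delta=\alpha/(12\beta)\le\alpha/2$. Hence $M$ is $(3\alpha,\alpha/(12\beta))$-padded, and $\mathrm{PAD}(M)\le36\beta$.

- **From separation to weights.** Given separating partitions with parameter $\sigma$ at scale $\alpha$, apply Lemma 4.4 to $a_{(\mathcal P,C)}=\Pr[\mathcal P]\,\mathbf 1_C$. The resulting voting function satisfies $\varepsilon(x,\{z\})\le\sigma d(x,z)/\alpha$. Lemma A.1(3) gives $\beta_1(M)\le2\sigma$.

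- **From weights to separation.** Locality for single posts gives (9) with $A=\{y\}$ and $L=\beta/\alpha$. Since $\theta(\{x,y\})\le2$, this implies $\theta(\{x,y\})-1\le6\beta d(x,y)/\alpha$. Sample the voters of Theorem 4.5 as above, and assign each post to the first one containing it. The clusters have diameter less than $\Delta=2\alpha$. Two posts $x,y$ are separated only if the first voter meeting $\{x,y\}$ contains exactly one of them. This has probability at most
$$2\big(\theta^\lambda(\{x,y\})-1\big)\le24\beta\,d(x,y)/\Delta .$$

This proves all four inequalities. ∎

### A.3 Proof of Theorem 6.1

We work with one fixed copy of each point of the space.

**Part (a).** Let $B$ be the unit ball of the norm on $\mathbb R^D$. Let $\Gamma=h\mathbb Z^D$ and $Q=[0,h)^D$, where $h$ is small enough that $Q$ has diameter $\kappa<\rho$. Set $A=\Gamma\cap\rho B$. In this part, sums of sets are Minkowski sums.

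- **Every voter expands.** Let $V\subseteq\Gamma$ be non-empty and contained in a ball of radius $\alpha$. Then $V+Q$ has volume $h^D|V|$ and lies in a ball of radius $\alpha+\kappa$. Moreover, $Q+(\rho-\kappa)B\subseteq A+Q$, so $(V+Q)+(\rho-\kappa)B$ has volume at most $h^D|V+A|$. The Brunn–Minkowski inequality
$$\operatorname{Vol}(E+F)^{1/D}\ge\operatorname{Vol}(E)^{1/D}+\operatorname{Vol}(F)^{1/D}$$
therefore gives
$$|V+A|\ge K\,|V|,\qquad K=\Big(1+\frac{\rho-\kappa}{\alpha+\kappa}\Big)^D .$$

- **Averaging over targets.** Write $\Gamma_R=\Gamma\cap RB$, and apply Theorem 4.5 to $X=\Gamma_{R+2\alpha+2\rho}$. Let $X'=\Gamma_{R+2\alpha+\rho}$. For $x\in X'$, we have $x+A\subseteq X$. If a voter $V$ meets $\Gamma_R$, then $V+A\subseteq X'$. Since $A=-A$, the voter meets $x+A$ exactly when $x\in V+A$. Hence
$$\sum_{x\in X'}\theta(x+A)\ge\sum_{V\cap\Gamma_R\ne\emptyset}\lambda_V|V+A|\ge K\sum_{V\cap\Gamma_R\ne\emptyset}\lambda_V|V|\ge K\,|\Gamma_R| .$$
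As $R\to\infty$, the ratio $|\Gamma_R|/|X'|$ tends to one, so the supremum in the theorem is at least $K$. Letting $h\to0$ gives the lower bound.

- **The volumetric rule.** Balls of radius $\alpha/2$ centered in $B(x,\rho)$ lie in $B(x,\rho+\alpha/2)$. This gives the upper bound $(1+2\rho/\alpha)^D$.

- **Locality constants.** For $\rho=1/(6L_2'')$, Equation (9) bounds the supremum by two. Thus $1+D\rho/\alpha\le2$, that is, $L_2''\ge D/(6\alpha)$. For $g_{\alpha/2}$ and $\rho\le\alpha/(2D)$, we have $\varepsilon(x,Z)\le e^{2D\rho/\alpha}-1\le4D\rho/\alpha$. Lemma A.1(3) then gives the bound $8D\rho/\alpha$, which is trivial for larger $\rho$.

**A product estimate.** Let $A\subseteq\mathbb R^h$ consist of $\ell\ge2$ points at mutual Euclidean distance at least $\gamma$, and suppose that $M$ contains the Euclidean space $\mathbb R^{hk}$. Let $X=A^k$. A *line* is a subset of $X$ obtained by fixing all but one of the $k$ coordinates. There are $k\ell^{k-1}$ lines, each congruent to $A$.

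Take the electorate of Theorem 4.5 on $X$. A voter $V$ lies within distance $\alpha$ of some $c\in X$, so each $x\in V$ differs from $c$ in at most $\alpha^2/\gamma^2$ coordinates. To each pair $(x,j)$ with $x\in V$ and $x_j=c_j$, associate the line through $x$ in direction $j$. Distinct pairs give distinct lines, so $V$ meets at least $(k-\alpha^2/\gamma^2)|V|$ lines. Since $\sum_V\lambda_V|V|=\ell^k$, the sizes of all lines sum to at least $(k-\alpha^2/\gamma^2)\ell^k$. Some line $A'$ therefore satisfies

$$
\theta(A')\ge\ell\Big(1-\frac{\alpha^2}{k\gamma^2}\Big).\tag{11}
$$

**Part (b).** Let $h=\lceil\log_2\ell\rceil$. By comparing volumes, a maximal $(\rho/2)$-separated subset of a ball of radius $\rho$ in $\mathbb R^h$ has at least $2^h\ge\ell$ points. Apply (11) to $\ell$ of them, with $\gamma=\rho/2$. Each line lies in a ball of radius $\rho$.

**Part (c).** A congruence between finite subsets of a Hilbert space extends to an isometry of the whole space. By (7), congruent sets therefore have the same size. For any finite set $A$ of at least two distinct points, (11) applies with arbitrarily large $k$, so $\theta(A)\ge|A|$. The reverse inequality follows from (S1) and (S2), and perfect clones do not affect $\theta$. ∎

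### A.4 Proof of Theorem 7.1

Suppose that $w$ is $k$-clone-robust and satisfies bystander contraction. Rounding up, we may assume that $k$ is an integer. We use the lemma on cluster graphs from [3, Appendix A]: in a disjoint union of $c$ cliques, every $k$-clone-robust function gives each clique total weight $1/c$.

- **A size for graphs.** Let $G^+$ be $G$ together with an isolated vertex $u$. If $G$ is complete, then $u$ has weight $1/2$. Each edge deletion multiplies this weight by a factor $\eta\in(0,1]$, so it is positive for every $G$. Define
$$m(G,z)=\frac{w(G^+)(z)}{w(G^+)(u)},\qquad\theta(G)=\sum_{z\in V(G)}m(G,z)=\frac1{w(G^+)(u)}-1 .$$
Bystander contraction, locality and the lemma on cluster graphs give four properties.

  - **(G1)** $\theta(G-e)\ge\theta(G)$.
  - **(G2)** $m(G-e,z)\le m(G,z)$ for $z\notin e$, with equality if $d_G(e,z)>k$.
  - **(G3)** Adding a twin does not change $\theta$.
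  - **(G4)** A disjoint union of $c$ cliques has size $c$.

- **Deleting a vertex does not increase the size.** Let $H=G-v$ be non-empty. We claim that $\theta(G)\ge\theta(H)$. By (G1), we may assume that $v$ is adjacent to all other vertices.

  For a vector $\mathbf n=(n_x)_{x\in V(H)}$ of positive integers, let $H[\mathbf n]$ be obtained by replacing each vertex $x$ with a class of $n_x$ twins. Let $\mu_x(\mathbf n)$ be the sum of $m(H[\mathbf n],\cdot)$ over this class. By (G3), $\sum_x\mu_x(\mathbf n)=\theta(H)$. Let $G[\mathbf n]$ be $H[\mathbf n]$ together with the universal vertex $v$. Again by (G3), it has size $\theta(G)$.

  Fix $x$, and delete the edges from $v$ to the classes of vertices outside the closed neighborhood of $x$ in $H$. This turns $v$ into another twin of $x$ and produces $H[\mathbf n+\mathbf e_x]$, where $\mathbf e_x$ is the unit vector of $x$. None of the deleted edges touches the $n_x$ original copies of $x$. By (G2) and symmetry, each of these copies has value at least $\mu_x(\mathbf n+\mathbf e_x)/(n_x+1)$ in $G[\mathbf n]$. Summing over $x$ gives
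$$\theta(G)\ge\sum_{x\in V(H)}\frac{n_x}{n_x+1}\,\mu_x(\mathbf n+\mathbf e_x).$$
Now draw $\mathbf n$ uniformly from $\{t,\dots,2t-1\}^{V(H)}$. The laws of $\mathbf n$ and $\mathbf n+\mathbf e_x$ are at total variation distance $1/t$, and $0\le\mu_x\le\theta(H)$. Taking expectations yields
$$\theta(G)\ge\frac t{t+1}\Big(1-\frac{|V(H)|}t\Big)\theta(H).$$
The claim follows as $t\to\infty$.

- **The size of paths.** By the previous step and (G4), $\theta(G)$ is at least the independence number of $G$. By (G1) and (G4), it is at most the number of cliques in any partition of $V(G)$ into cliques. For a disjoint union of paths with $n_1,\dots,n_r$ vertices, these bounds coincide, and
$$\theta(G)=\sum_{i=1}^r\lceil n_i/2\rceil.\tag{12}$$

- **Contradiction with locality.** Let $G$ be the path on $2k+4$ vertices, and let $e$ and $e'$ be its first and last edges. Every vertex is at distance greater than $k$ from at least one of them, and remains so when the other is deleted. By the equality case of (G2), every vertex $z$ satisfies
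$$m(G,z)+m(G-e-e',z)=m(G-e,z)+m(G-e',z).$$
Summing over $z$ and using (12) gives $(k+2)+(k+3)=2(k+3)$, which is false. ∎
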